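\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}

\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cG}{\mathcal{G}}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\sv}{sv}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\thesection-\Alph{subsection}}

\title{\bf Data Informativity for Quadratic Stabilization under\\
Data Perturbation Bounded in a Unitarily Invariant Norm}
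\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When noise perturbs all input and state data, informativity for quadratic
stabilization is known to be equivalent to a linear matrix inequality (LMI),
provided that the noise is bounded in a weighted spectral norm.
This study treats every weighted unitarily invariant norm, including the
Frobenius norm of total least squares, with no assumption on the rank of the
data or the signal-to-noise ratio.
We give an exact variational formula for the noise level below which the data
are informative and above which they are not.
It yields one LMI that is sufficient for informativity at level $\eps$ and
necessary for informativity at any level above an explicit
$\bar\eps\le 2\eps$, where $\bar\eps=\eps$ for the spectral norm.
For each fixed $\delta>0$ and each norm computable in polynomial time, an
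algorithm reduces the factor to $1+\delta$ for controllers with a prescribed
Lyapunov margin. Its running time is polynomial in the bit size of the rational
input, which includes the margin.
Finally, the exact problem is coNP-hard for every Schatten norm with a fixed
finite rational exponent, when the weight is part of the input.
\end{abstract}

\section{INTRODUCTION}
Data are informative for a control objective if one controller achieves it for
all systems that could have produced them~\cite{info}.
For quadratic stabilization, exact LMI tests are available when the noise
satisfies a quadratic matrix inequality (QMI).
They were obtained for system noise in~\cite{slemma,qmi}, and for measurement
noise with a large signal-to-noise ratio (SNR) in~\cite{eiv}.
Kaminaga and Sasahara~\cite{KS} unified the two settings under the name
\emph{data perturbation} and removed the SNR assumption.
Their later article~\cite{KS2} adds performance objectives, output feedback, and
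sufficient conditions for sums of perturbations.
Element-wise bounds on measurement noise have been handled by a hierarchy of
semidefinite programs~\cite{miller}.

The QMI bounds in these exact tests amount to weighted spectral norm bounds.
They limit the noise energy in each direction, and in general cannot express a
budget on the total energy, which is the quantity minimized in total least
squares~\cite{tls}.
Huang, Camlibel, and van Waarde~\cite{huang} recently obtained an exact LMI for
such Frobenius norm bounds in the case of system noise.
Their argument uses the affine dependence of the noise on the system matrices.
This dependence is lost once the regressors are perturbed, and we know of no
corresponding result for that case.

In this paper, we extend the main theorem of~\cite{KS} from the spectral norm to
all unitarily invariant norms.
We study the one-step transitions that the admissible systems can make.
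The least singular values of a perturbation that explains a given transition do
not depend on the norm, and they interlace numbers determined by the data.
As a consequence, the $k$ largest of them determine any unitarily invariant norm
up to the factor $1+1/k$, in every dimension.

We make four contributions.
\begin{enumerate}
\item We determine the critical noise level exactly, by a variational formula
(Theorem~\ref{thm:radius}).
\item We give an LMI of the same size as that of~\cite{KS}. It loses at most a
factor $2$ in the noise level, at most $2^{1/q}$ for the Schatten $q$-norm, and
nothing for the spectral norm (Theorem~\ref{thm:lmi}). Equivalence of norms would
give only $n^{1/q}$ for $n$ states.
\item For each fixed $\delta>0$, we reduce the factor to $1+\delta$ in polynomial
time, for rational data, a norm computable in polynomial time, and a prescribed
Lyapunov margin (Theorem~\ref{thm:ptas}).
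\item We show that the exact problem, with the weight as part of the input, is
coNP-hard for each fixed rational $q\in[1,\infty)$ (Theorem~\ref{thm:hard}).
Unless $\mathrm P=\mathrm{NP}$, the setting that combines those of~\cite{KS}
and~\cite{huang} therefore has no exact polynomial-time test.
\end{enumerate}

Several ingredients are borrowed.
The comparison of two uncertainty sets through their action on a single vector
appears in~\cite[Lemma~5]{huang}.
Our description of transitions is a weighted form of low-rank approximation with
an exact column~\cite{ghs}, and Lemma~\ref{lem:secular} is an inertia form of the
secular equation of~\cite{golub}.
The algorithm uses~\cite{gp,gls} as subroutines.
The hardness proof starts from the Motzkin--Straus theorem~\cite{ms}, written as
a sum of squared quadratic forms following Nesterov~\cite{nesterov}.

Sec.~\ref{sec:pre} collects facts on singular values and recalls the two closest
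results. Sec.~\ref{sec:main} states the problem and proves the four theorems.
Sec.~\ref{sec:conclusion} lists what remains open.

\subsection*{Notation}
We write $|x|$ for the Euclidean norm, $(x,y)$ for stacked vectors, and $[M;N]$
for stacked matrices.
For a matrix $M$, the symbols $\norm{M}_2$, $\norm{M}_F$, and $M^\dagger$ denote
its spectral norm, Frobenius norm, and pseudo-inverse.
Its singular values, padded with zeros, are $\sv_1(M)\ge\sv_2(M)\ge\cdots$.
The number of positive eigenvalues of a symmetric matrix $G$ is $n_+(G)$, and
$n_+(G|\cU)$ is that of its quadratic form restricted to a subspace $\cU$.
Systems have $n$ states and $m$ inputs, and $d\coloneqq 2n+m$.

\section{PRELIMINARIES}\label{sec:pre}
\subsection{Properties of Singular Values}
Let $\norm{\cdot}$ be a unitarily invariant norm on $\R^{p\times T}$, scaled to
agree with $\norm{\cdot}_2$ on matrices of rank one.
There is a norm $\psi$ on $\R^n$, invariant under permutations and sign changes,
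such that $\norm{\Gamma}\ge\psi(\sv_1(\Gamma),\dots,\sv_n(\Gamma))$, with equality
if $\rank\Gamma\le n$.
For the Schatten $q$-norm, $\psi$ is the $\ell_q$ norm. The cases $q=1,2,\infty$
are the nuclear, Frobenius, and spectral norms.
We use the following facts~\cite[Ch.~IV]{bhatia}.
The norm $\psi$ is nondecreasing in the modulus of each entry, and
$\max_j|t_j|\le\psi(t)\le\sum_j|t_j|$.
If $t$ and $t'$ are nonnegative and nonincreasing, and
$\sum_{j\le l}t_j\le\sum_{j\le l}t'_j$ for all $l$, then $\psi(t)\le\psi(t')$
(Ky Fan dominance).
We put $\psi(t)=\infty$ if an entry of $t$ is infinite.

Given $F\in\R^{d\times p}$ and $Y\in\R^{d\times T}$, define
\[
 G(\tau)\coloneqq YY^\top-\tau^2FF^\top,\qquad \tau\ge0 .
\]
Two positive semidefinite forms can be diagonalized simultaneously.
Hence each subspace $\cU\subseteq\R^d$ has a basis $u_1,u_2,\dots$ such that the
vectors $Y^\top u_j$ are mutually orthogonal, and so are the vectors $F^\top u_j$.
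The generalized singular values~\cite{gsvd} on $\cU$ are
\[
 \kappa_j(\cU)\coloneqq |Y^\top u_j|/|F^\top u_j|,
\]
where $0/0=0$ and $a/0=\infty$ for $a>0$.
We order the basis so that these values are nonincreasing, and call it
\emph{adapted}. For $j>\dim\cU$ we put $\kappa_j(\cU)=0$. Then
\begin{equation}\label{eq:count}
 \kappa_j(\cU)\le\tau\iff n_+(G(\tau)|\cU)<j,
\end{equation}
so the values do not depend on the adapted basis.
If $\cU'\subseteq\cU$ has codimension $c$, restriction to $\cU'$ lowers $n_+$ by
an amount between $0$ and $c$. Thus
\begin{equation}\label{eq:interlace}
 \kappa_{j+c}(\cU)\le\kappa_j(\cU')\le\kappa_j(\cU).
\end{equation}
We abbreviate $\kappa(\cU)\coloneqq(\kappa_1(\cU),\dots,\kappa_n(\cU))$.

\subsection{Data Informativity with a QMI Bound}\label{subsec:qmi}
Consider an unknown system $x_+=A_sx+B_su$.
The columns of $X_+,X_-\in\R^{n\times T}$ and $U_-\in\R^{m\times T}$ are perturbed
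samples of $x_+$, $x$, and $u$, not necessarily from a single trajectory.
With $\mathbf X\coloneqq[X_+;-X_-;-U_-]$, this means
$[I_n\ A_s\ B_s](\mathbf X-\Delta)=0$ for an unknown data perturbation $\Delta$.
We write $\Theta=[A\ B]$ for a system and $S_\Theta\coloneqq[I_n\ \Theta]$.

\begin{definition}
A \emph{certificate} for a set of systems is a pair $(P,K)$ with $P\succ0$ and
$K\in\R^{m\times n}$ such that every $[A\ B]$ in the set satisfies
\begin{equation}\label{eq:lyap}
 P-(A+BK)P(A+BK)^\top\succ0 .
\end{equation}
\end{definition}

In~\cite{KS}, the perturbation is $\Delta=E\hat\Delta$, where $E$ is known and
$\hat\Delta$ obeys a QMI of the form
$(\hat\Delta-\hat\Delta_c)\hat R\hat R^\top(\hat\Delta-\hat\Delta_c)^\top
\preceq\hat Q\hat Q^\top$.
The result there is exact when $\hat R$ is invertible or
$\im E\supseteq\im[I_n;0]$.
In both cases, \cite[Theorem~9]{KS} shows that the consistent systems are those
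with $S_\Theta G(1)S_\Theta^\top\preceq0$, where $F=E\hat Q$ and
$Y=(\mathbf X-E\hat\Delta_c)\hat R$.
The main theorem of~\cite{KS} can therefore be stated as follows.

\begin{proposition}[{\cite[Theorem~13]{KS}}]\label{prop:KS}
Let $N=-G(\tau)$, and assume that
$\{\Theta\mid S_\Theta NS_\Theta^\top\succeq0\}$ is nonempty.
This set has a certificate if and only if there are $P\succ0$,
$L\in\R^{m\times n}$, and $\beta>0$ with
\begin{equation}\label{eq:lmi}
 \begin{bmatrix}
 P-\beta I_n&0&0&0\\ 0&-P&-L^\top&0\\ 0&-L&0&L\\ 0&0&L^\top&P
 \end{bmatrix}-\begin{bmatrix}N&0\\0&0\end{bmatrix}\succeq0 .
\end{equation}
In that case $(P,LP^{-1})$ is a certificate.
\end{proposition}

\subsection{Data Informativity with a Frobenius Bound on System Noise}
Suppose that $\Delta=[I_n;0]\Gamma$ and $\norm{\Gamma}_F\le\eps$.
Then $\Gamma=S_\Theta\mathbf X$ is affine in $\Theta$, and the consistent systems
form a possibly degenerate ellipsoid around a least squares estimate.
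It is shown in~\cite{huang}, also for shifted and weighted versions of this bound,
that the ellipsoid has the same certificates as a larger set described by a QMI.
This gives an exact LMI.

\section{MAIN RESULT}\label{sec:main}
\subsection{Problem Formulation}
For arbitrary $F\in\R^{d\times p}$ and $Y\in\R^{d\times T}$, the admissible system
set at level $\eps\ge0$ is
\begin{equation}\label{eq:Sigma}
 \Sigma_\eps\coloneqq\{\Theta\mid S_\Theta(Y-F\Gamma)=0
 \text{ for some $\Gamma$ with }\norm{\Gamma}\le\eps\}.
\end{equation}
The choice $Y=\mathbf X$ describes the perturbation $\Delta=F\Gamma$, so $F$
specifies both a subspace and a weight.
A center and an invertible right weight can be absorbed into $Y$ as in
Sec.~\ref{subsec:qmi}.
The data are \emph{informative at level $\eps$} if $\Sigma_\eps$ has a
certificate, which we call a certificate at level $\eps$.
Our standing requirement on the given level is $\Sigma_\eps\ne\emptyset$. It holds
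whenever the true perturbation satisfies the bound.

Let $\cL_\Theta\coloneqq\im S_\Theta^\top$. The following lemma eliminates
$\Gamma$ from~\eqref{eq:Sigma}.

\begin{lemma}\label{lem:noise}
Let $\cL\subseteq\R^d$ have dimension $n$.
If $v^\top(Y-F\Gamma)=0$ for all $v\in\cL$, then
$\psi(\kappa(\cL))\le\norm{\Gamma}$.
If $\kappa_1(\cL)<\infty$, some such $\Gamma$ attains equality.
In particular,
$\Sigma_\eps=\{\Theta\mid\psi(\kappa(\cL_\Theta))\le\eps\}$.
\end{lemma}
\begin{proof}
For $v\in\cL$ we have
$v^\top G(\tau)v=v^\top F(\Gamma\Gamma^\top-\tau^2I)F^\top v$.
Hence $n_+(G(\tau)|\cL)\le n_+(\Gamma\Gamma^\top-\tau^2I)$, and
\eqref{eq:count} gives $\kappa_j(\cL)\le\sv_j(\Gamma)$.

Now let $\kappa_1(\cL)<\infty$, and take an adapted basis $u_j$ of $\cL$.
Then $F^\top u_j=0$ implies $Y^\top u_j=0$. The matrix
\[
 \Gamma=\sum_{j:\,F^\top u_j\ne0}
 \frac{(F^\top u_j)(Y^\top u_j)^\top}{|F^\top u_j|^2}
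\]
therefore satisfies $u_j^\top F\Gamma=u_j^\top Y$ for all $j$.
Its nonzero singular values are the nonzero $\kappa_j(\cL)$.
\end{proof}

For the spectral norm, the lemma and~\eqref{eq:count} give
$\Sigma_\eps=\{\Theta\mid S_\Theta G(\eps)S_\Theta^\top\preceq0\}$.
Thus~\eqref{eq:Sigma} contains every case in which~\cite{KS} proves exactness.

\subsection{Characterization of Admissible Transitions}
Let $F_-$ and $Y_-$ consist of the last $n+m$ rows of $F$ and $Y$. Define
\[
 \cZ\coloneqq\im[F_-\ Y_-],\qquad r\coloneqq\dim\cZ,\qquad
 \cN\coloneqq\{0\}\times\cZ^\perp\subseteq\R^d,
\]
and
\[
 \sigma_j\coloneqq\kappa_{r+j}(\R^d),\qquad j=0,1,\dots,n,
\]
with $\sigma_0=\infty$ if $r=0$.
For $F=I_d$, the numbers $\sigma_1,\dots,\sigma_n$ are the last $n$ of
$\sv_1(Y),\dots,\sv_d(Y)$.

Both $F^\top$ and $Y^\top$ vanish on $\cN$, so adding $\cN$ to a subspace does not
change its values $\kappa_j$.
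Call an $n$-dimensional subspace $\cL$ \emph{regular} if $\cL\cap\cN=\{0\}$.
Every $\cL_\Theta$ is regular.
If $\cL$ is regular, then $\cL\oplus\cN$ has codimension $r$ in $\R^d$, and
\eqref{eq:interlace} gives
\begin{equation}\label{eq:floor}
 \kappa_j(\cL)\ge\sigma_j,\qquad j=1,\dots,n.
\end{equation}
Hence $\Sigma_\eps\neq\emptyset$ implies
$\sigma_1\le\psi(\sigma_1,\dots,\sigma_n)\le\eps$.

A \emph{transition} is a vector $g=(x_+,-z)$ with $x_+\in\R^n$ and
$z\in\cZ\setminus\{0\}$.
The equation $\Theta z=x_+$ is equivalent to $\cL_\Theta\subseteq g^\perp$.
Define $s(g)=(s_1(g),\dots,s_n(g))$ by
\[
 s_j(g)\coloneqq\kappa_{r+j-1}(g^\perp).
\]
This vector does not depend on the norm.

\begin{theorem}\label{thm:trans}
Let $g=(x_+,-z)$ be a transition.
\begin{enumerate}
\item[(a)] $\sigma_j\le s_j(g)\le\sigma_{j-1}$ for $j=1,\dots,n$.
\item[(b)] Every regular $\cL\subseteq g^\perp$ satisfies $\kappa(\cL)\ge s(g)$
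entrywise, and some regular $\cL\subseteq g^\perp$ satisfies $\kappa(\cL)=s(g)$.
\item[(c)] If $\Theta z=x_+$ for some $\Theta\in\Sigma_\eps$, then
$\psi(s(g))\le\eps$. If $\psi(s(g))<\eps$, then such a $\Theta$ exists.
\end{enumerate}
\end{theorem}
\begin{proof}
Part (a) is~\eqref{eq:interlace} for $g^\perp\subseteq\R^d$.

For (b), note that $\cN\subseteq g^\perp$ because $z\in\cZ$.
If $\cL\subseteq g^\perp$ is regular, then $\cL\oplus\cN$ has codimension $r-1$ in
$g^\perp$, and~\eqref{eq:interlace} gives the inequality.
Next, $g^\perp=\cU\oplus\cN$, where $\cU\coloneqq g^\perp\cap(\R^n\times\cZ)$ has
dimension $n+r-1$.
Let $v_1,\dots,v_n$ be the last $n$ vectors of an adapted basis of $\cU$.
Their span is regular and has the values $s(g)$.

The first claim of (c) follows from (b) and Lemma~\ref{lem:noise}.
For the second claim, we perturb the span of the $v_j$ into a subspace of the form
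$\cL_\Theta$.
Let $\pi$ be the projection onto the first $n$ coordinates, and let
$\mathcal J\coloneqq\{j\mid F^\top v_j=0\}$.
Since $s_1(g)<\infty$, we also have $Y^\top v_j=0$ for $j\in\mathcal J$.
If a combination of these $v_j$ has the form $(0,\zeta)$, then $\zeta\in\cZ$ and
$\zeta^\top[F_-\ Y_-]=0$, so $\zeta=0$.
The vectors $\pi v_j$, $j\in\mathcal J$, are thus linearly independent.

Moreover $\pi\cU=\R^n$, since $(\xi,\,z\,\xi^\top x_+/|z|^2)\in\cU$ for every
$\xi\in\R^n$.
Choose $v'_j\in\cU$ for $j\notin\mathcal J$ so that the $\pi v'_j$ complete the
above vectors to a basis of $\R^n$, and put $v'_j=0$ for $j\in\mathcal J$.
The determinant of the vectors $\pi(v_j+tv'_j)$ is a polynomial in $t$ in which
the coefficient of $t^{n-|\mathcal J|}$ is nonzero.
For small $t\ne0$, the vectors $v_j+tv'_j$ therefore span a subspace
$\cL_{\Theta(t)}\subseteq g^\perp$.

The vectors with $j\in\mathcal J$ contribute zeros to $\kappa(\cL_{\Theta(t)})$.
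The Gram matrix of the vectors $F^\top(v_j+tv_j')$, $j\notin\mathcal J$, is
positive definite at $t=0$, so the remaining values are continuous at $t=0$.
Hence $\kappa(\cL_{\Theta(t)})\to s(g)$, and $\Theta(t)\in\Sigma_\eps$ for small
$t\neq0$.
\end{proof}

\subsection{Data Informativity under Unitarily Invariant Bounds}
Let $P\succ0$. If $\im[I_n;K]\subseteq\cZ$, define
\begin{equation}\label{eq:rho}
 \rho(P,K)\coloneqq\inf\bigl\{\psi(s(g))\bigm| g=(x_+,-x,-Kx),\ x\ne0,\
 x_+^\top P^{-1}x_+\ge x^\top P^{-1}x\bigr\}.
\end{equation}
Otherwise put $\rho(P,K)\coloneqq-\infty$.
Let $\rho^*\coloneqq\sup_{P\succ0,\,K}\rho(P,K)$.
The first main result identifies $\rho^*$ as the critical noise level.

\begin{theorem}\label{thm:radius}
Let $\Sigma_\eps\ne\emptyset$.
The pair $(P,K)$ is a certificate at level $\eps$ if $\eps<\rho(P,K)$, and it is
not one if $\eps>\rho(P,K)$.
Consequently, the data are informative at level $\eps$ if $\eps<\rho^*$, and they
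are not if $\eps>\rho^*$.
\end{theorem}
\begin{proof}
Suppose first that some $\zeta\in\cZ^\perp$ has $\zeta^\top[I_n;K]\ne0$.
If $\Theta\in\Sigma_\eps$, then $\Theta+\xi\zeta^\top\in\Sigma_\eps$ for all
$\xi\in\R^n$.
The closed-loop matrices are then unbounded, and~\eqref{eq:lyap} fails for one of
them.

Now let $\im[I_n;K]\subseteq\cZ$.
Inequality~\eqref{eq:lyap} says that $\norm{P^{-1/2}(A+BK)P^{1/2}}_2<1$.
It fails for $\Theta$ exactly when $S_\Theta g=0$ for some $g$ as
in~\eqref{eq:rho}. Both claims follow from Theorem~\ref{thm:trans}(c).
\end{proof}

We next derive an LMI. For $\Sigma_\eps\ne\emptyset$, define
\[
 \tau_\eps\coloneqq\max\{\tau\ge0\mid\psi(\tau,\sigma_2,\dots,\sigma_n)\le\eps\},
 \qquad
 \bar\eps\coloneqq\psi(\tau_\eps,\sigma_1,\dots,\sigma_{n-1}).
\]

\begin{theorem}\label{thm:lmi}
Let $\Sigma_\eps\ne\emptyset$ and $N=\tau_\eps^2FF^\top-YY^\top$.
\begin{enumerate}
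\item[(a)] If~\eqref{eq:lmi} holds with $P\succ0$ and $\beta>0$, then
$(P,LP^{-1})$ is a certificate at level $\eps$.
\item[(b)] If the data are informative at some level $\eps'>\bar\eps$,
then~\eqref{eq:lmi} has such a solution.
\item[(c)] We have $\eps\le\bar\eps\le\eps+\sigma_1-\sigma_n\le2\eps$.
For the Schatten $q$-norm with $q<\infty$,
$\bar\eps^{\,q}=\eps^q+\sigma_1^q-\sigma_n^q\le2\eps^q$.
For the spectral norm, $\tau_\eps=\bar\eps=\eps$.
\end{enumerate}
\end{theorem}
\begin{proof}
We begin with (c). By continuity,
$\psi(\tau_\eps,\sigma_2,\dots,\sigma_n)=\eps$.
The argument of $\psi$ in $\bar\eps$ exceeds this one by a nonnegative vector
whose entries sum to $\sigma_1-\sigma_n$.
Together with $\sigma_1\le\eps$, this gives the general bounds.
The two special cases follow by substitution.

Let $\hat\Sigma\coloneqq\{\Theta\mid S_\Theta NS_\Theta^\top\succeq0\}$.
By~\eqref{eq:count},
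$\hat\Sigma=\{\Theta\mid\kappa_1(\cL_\Theta)\le\tau_\eps\}$.
For $\Theta\in\Sigma_\eps$, Lemma~\ref{lem:noise} and~\eqref{eq:floor} give
$\psi(\kappa_1(\cL_\Theta),\sigma_2,\dots,\sigma_n)\le\eps$.
Thus $\Sigma_\eps\subseteq\hat\Sigma$, and (a) follows from
Proposition~\ref{prop:KS}.

For (b), let $(P,K)$ be a certificate at level $\eps'$.
Theorem~\ref{thm:radius} gives $\rho(P,K)\ge\eps'$, and in particular
$\im[I_n;K]\subseteq\cZ$.
Suppose that some $\Theta\in\hat\Sigma$ violates~\eqref{eq:lyap}.
Then $S_\Theta g=0$ for some $g$ as in~\eqref{eq:rho}.
Theorem~\ref{thm:trans} gives $s_1(g)\le\kappa_1(\cL_\Theta)\le\tau_\eps$ and
$s_j(g)\le\sigma_{j-1}$ for $j\ge2$.
Hence $\rho(P,K)\le\bar\eps<\eps'$, a contradiction.
So $(P,K)$ is a certificate for $\hat\Sigma$, and Proposition~\ref{prop:KS}
applies.
\end{proof}

For the spectral norm, this is the LMI of~\cite{KS}, and
Proposition~\ref{prop:KS} also covers $\eps'=\eps$.
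For every norm, $\bar\eps=\eps$ if $\sigma_1=\sigma_n$.
The loss is also small when the noise is spread over many directions.
For example, if $\sigma_1\le2\sigma_n$, the Frobenius norm gives
$\bar\eps\le\eps\sqrt{1+3/n}$, because $\eps^2\ge n\sigma_n^2$.

The loss in Theorem~\ref{thm:lmi} need not vanish when $\eps$ approaches the
smallest level that explains the data.
For the Frobenius norm, a correction of $N$ removes this defect under a rank
condition and a gap condition.
Assume that $\rank[F\ Y]=d$, so that $r=n+m$.
Take an adapted basis $u_1,\dots,u_d$ of $\R^d$, scaled so that each
$f_i\coloneqq F^\top u_i$ is zero or a unit vector.
Then $f_i=0$ if and only if $\kappa_i(\R^d)=\infty$. Define
\[
 D\coloneqq\sum_{j=1}^n(\sigma_1^2-\sigma_j^2)f_{r+j}f_{r+j}^\top,\qquad
 c_\eps\coloneqq\eps^2-\sum_{j=1}^n\sigma_j^2,\qquad
 \chi\coloneqq\frac{\sigma_1^2-\sigma_n^2}{\sigma_0^2-\sigma_1^2}.
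\]

\begin{proposition}\label{prop:frob}
Consider the Frobenius norm. Assume $\Sigma_\eps\ne\emptyset$, $\rank[F\ Y]=d$,
and $\sigma_0>\sigma_1$.
Then Theorem~\ref{thm:lmi}(a) and (b) hold with
$N=F(\tau_\eps^2I-D)F^\top-YY^\top$ and with
$(\eps^2+\chi c_\eps)^{1/2}$ in place of $\bar\eps$.
\end{proposition}
\begin{proof}
Let $Y^\sharp\coloneqq[Y\ \ FD^{1/2}]$, and mark the quantities of the pair
$(F,Y^\sharp)$ by $\sharp$.
The basis $u_i$ is adapted for this pair too, with $\sigma_0^\sharp=\sigma_0$ and
$\sigma_1^\sharp=\dots=\sigma_n^\sharp=\sigma_1$.

By the rank condition, each of $\kappa_1(\cL_\Theta)$ and
$\kappa_1^\sharp(\cL_\Theta)$ is finite exactly when $F^\top$ is injective on
$\cL_\Theta$.
For such $\Theta$, take a basis $v_l$ of $\cL_\Theta$ with orthonormal
$F^\top v_l$. Then $|\kappa(\cL_\Theta)|^2=\sum_l|Y^\top v_l|^2$, and likewise for
$Y^\sharp$. Put
\[
 e\coloneqq|\kappa(\cL_\Theta)|^2-\sum_{j=1}^n\sigma_j^2,\qquad
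 e^\sharp\coloneqq|\kappa^\sharp(\cL_\Theta)|^2-n\sigma_1^2,\qquad
 a_i\coloneqq\sum_l(f_i^\top F^\top v_l)^2 .
\]
The nonzero $f_i$ form an orthonormal basis of $\im F^\top$, so $0\le a_i\le1$ and
$\sum_ia_i=n$.
With $t\coloneqq\sum_{i\le r}a_i=\sum_j(1-a_{r+j})$, we obtain
\[
 0\le e-e^\sharp=\sum_{j=1}^n(\sigma_1^2-\sigma_j^2)(1-a_{r+j})
 \le(\sigma_1^2-\sigma_n^2)\,t .
\]
If $\sigma_0=\infty$, then $t=0$.
Otherwise, expanding the $v_l$ in the basis $u_i$ gives
$|\kappa^\sharp(\cL_\Theta)|^2\ge\sigma_0^2t+\sigma_1^2(n-t)$, that is,
$e^\sharp\ge(\sigma_0^2-\sigma_1^2)t$.
In both cases $e^\sharp\le e\le(1+\chi)e^\sharp$.

Hence $\Sigma_\eps\subseteq\Sigma^\sharp_{\eps^\sharp}$ for
$\eps^\sharp\coloneqq(n\sigma_1^2+c_\eps)^{1/2}$.
Also, if $\eps'^2>\eps^2+\chi c_\eps$, then $\Sigma_{\eps'}$ contains
$\Sigma^\sharp_{\eps''}$ for some $\eps''>\eps^\sharp$.
Now apply Theorem~\ref{thm:lmi} to $(F,Y^\sharp)$ at level $\eps^\sharp$.
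It has no loss because $\sigma_1^\sharp=\sigma_n^\sharp$.
Its matrix $N$ is the stated one because $\tau_\eps^2=\sigma_1^2+c_\eps$.
\end{proof}

For system noise with $[X_-;U_-]$ of full row rank, we have $\sigma_0=\infty$ and
$\chi=0$. The test then loses nothing in the noise level, in agreement
with~\cite{huang}.

\subsection{Design with an Arbitrarily Small Loss}
As is usual in complexity statements on convex feasibility, we prescribe a
margin. A matrix $W=[P;L]$ with $P=P^\top$ and $\norm{W}_F\le1$ has
\emph{margin $\eta>0$ at level $\eps$} if
\[
 M(\Theta,W)\coloneqq\begin{bmatrix}P&\Theta W\\(\Theta W)^\top&P\end{bmatrix}
 \succeq\eta I\qquad\text{for all }\Theta\in\Sigma_\eps .
\]
By a Schur complement, $M(\Theta,W)\succ0$ is equivalent to $P\succ0$
and~\eqref{eq:lyap} with $K=LP^{-1}$.

\begin{theorem}\label{thm:ptas}
Fix a rational $\delta\in(0,1]$. Assume that $\psi$ can be evaluated at rational
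points to any prescribed accuracy in polynomial time.
There is a polynomial-time algorithm which, given rational $F$, $Y$, $\eps>0$, and
$\eta>0$ with $\Sigma_\eps\ne\emptyset$, either returns a certificate at level
$\eps$ or correctly reports that no $W$ has margin $\eta$ at level
$(1+\delta)\eps$.
\end{theorem}

The margin enters the running time only through its bit size.
Moreover, a certificate at any level above $(1+\delta)\eps$ has, after scaling, a
positive margin at level $(1+\delta)\eps$.
Indeed, only the restriction of $\Theta$ to $\cZ$ matters.
The members of $\Sigma_{(1+\delta)\eps}$ that vanish on $\cZ^\perp$ form a closed
set, and this set is bounded by Lemma~\ref{lem:bound} in the Appendix.

The proof rests on the following estimate. For $1\le k\le n$, put
$\psi_k(t)\coloneqq\psi(t_1,\dots,t_k,\sigma_{k+1},\dots,\sigma_n)$.

\begin{lemma}\label{lem:trunc}
Every transition $g$ satisfies
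$\psi_k(s(g))\le\psi(s(g))\le(1+1/k)\,\psi_k(s(g))$.
\end{lemma}
\begin{proof}
Write $s=s(g)$. We may assume $s_1<\infty$.
The first inequality follows from Theorem~\ref{thm:trans}(a).
By the same statement, the vector
$(s_1,\dots,s_k,\sigma_{k+1},\dots,\sigma_n)$ is nonincreasing, and for $l>k$,
\[
 \sum_{j=k+1}^l(s_j-\sigma_j)\le\sum_{j=k+1}^l(\sigma_{j-1}-\sigma_j)
 \le\sigma_k\le\frac{s_1+\dots+s_k}{k}.
\]
So each partial sum of $s$ is at most $1+1/k$ times the corresponding partial sum
of that vector. Ky Fan dominance gives the second inequality.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ptas}]
Put $k_0\coloneqq\lceil5/\delta\rceil$, $k\coloneqq\min\{k_0,n\}$,
$\eps_1\coloneqq(1+4/k_0)\eps$, and $\eps_2\coloneqq(1+\delta)\eps>\eps_1$.

\emph{Step 1: an outer set.}
Consider the vectors $\tau\in[0,\eps]^k$ whose entries are multiples of
$\eps/k_0^2$. Their number is bounded in terms of $\delta$.
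The values $\sigma_1,\dots,\sigma_n\in[0,\eps]$ can be approximated by bisection
using~\eqref{eq:count}.
We can therefore compute a set $\cG$ of these vectors that includes all those with
$\psi_k(\tau)\le(1+1/k_0)\eps$ and none with $\psi_k(\tau)>(1+2/k_0)\eps$. Define
\begin{align*}
 \Sigma'&\coloneqq\{\Theta\mid\text{for some $\tau\in\cG$, }
   \kappa_j(\cL_\Theta)\le\tau_j\text{ for all }j\le k\},\\
 \cT&\coloneqq\{\text{transitions }g\mid\text{for some $\tau\in\cG$, }
   s_j(g)\le\tau_j\text{ for all }j\le k\}.
\end{align*}
For $\Theta\in\Sigma_\eps$ we have $\psi_k(\kappa(\cL_\Theta))\le\eps$
by~\eqref{eq:floor}. Rounding the first $k$ entries up to the grid adds at most
$\eps/k_0$. Thus $\Sigma_\eps\subseteq\Sigma'$.

For $g\in\cT$ we have $\psi(s(g))\le(1+1/k_0)(1+2/k_0)\eps<\eps_1$.
This follows from Lemma~\ref{lem:trunc} if $k=k_0$, and from $\psi_k=\psi$ if
$k=n$. By Theorem~\ref{thm:trans}(c),
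\begin{equation}\label{eq:inner}
 (x_+,-z)\in\cT\implies x_+=\Theta z\text{ for some }\Theta\in\Sigma_{\eps_1}.
\end{equation}

For a fixed $\tau\in\cG$, Lemma~\ref{lem:secular} in the Appendix applies to each
condition $s_j(g)\le\tau_j$.
It shows that the condition is always false, always true, or equivalent to linear
equations and one quadratic inequality in $g$ with rational coefficients.
By Proposition~\ref{prop:tools}(a), we can decide in polynomial time whether these
$k$ conditions have a solution that also satisfies given linear equations and a
fixed number of further quadratic constraints.

\emph{Step 2: boundedness.}
Compute a rational $R$ of polynomial size as in Lemma~\ref{lem:bound}, for the
levels $\eps_1$ and $\eps_2$.
Test whether some $(x_+,-z)\in\cT$ has $|z|=1$ and $|x_+|\ge2R$.
If so, \eqref{eq:inner} and Lemma~\ref{lem:bound} show that the data are not
informative at level $\eps_2$, and we report that no $W$ has margin $\eta$.
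Otherwise $|x_+|<2R|z|$ on $\cT$, since $\cT$ is invariant under nonzero scaling.
We claim that in this case
\begin{equation}\label{eq:same}
 \cT=\{(\Theta z,-z)\mid\Theta\in\Sigma',\ z\in\cZ\setminus\{0\}\}.
\end{equation}
The inclusion $\supseteq$ follows from Theorem~\ref{thm:trans}(b).
Conversely, let $g\in\cT$, and take a regular $\cL\subseteq g^\perp$ with
$\kappa(\cL)=s(g)$.
If $\cL$ is not of the form $\cL_\Theta$, then its projection onto the first $n$
coordinates is not onto, so $\cL\perp(x_0,0)$ for some $x_0\ne0$.
Theorem~\ref{thm:trans}(b) then gives $g+t(x_0,0)\in\cT$ for all real $t$, which
contradicts the bound.
So $\cL=\cL_\Theta$ with $\Theta\in\Sigma'$, proving~\eqref{eq:same}.

\emph{Step 3: a convex function and its evaluation.}
On the subspace
$\mathcal W\coloneqq\{W=[P;L]\mid P=P^\top,\ \im W\subseteq\cZ\}$, define
\[
 f(W)\coloneqq\sup_{\Theta\in\Sigma'}\bigl(-\lambda_{\min}(M(\Theta,W))\bigr).
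\]
This function is convex, and $|f(W)|\le(1+2R)\norm{W}_F$ by Step 2.
Let $W\in\mathcal W$ and $\gamma$ be rational, and put $Q\coloneqq P+\gamma I$.
If $Q\not\succ0$, then $f(W)\ge\gamma$.
Suppose that $Q\succ0$. By a Schur complement and~\eqref{eq:same}, some
$\Theta\in\Sigma'$ has $M(\Theta,W)+\gamma I\not\succ0$ if and only if there are
$y,x_+\in\R^n$ with
\[
 y^\top Qy=1,\qquad x_+^\top Q^{-1}x_+\ge1,\qquad
 |x_+|^2\le4R^2|Wy|^2,\qquad (x_+,-Wy)\in\cT .
\]
The second and third constraints force $Wy\ne0$, so this system can be decided as
in Step 1.
If it is solvable then $f(W)\ge\gamma$, and otherwise $f(W)\le\gamma$.
Bisection therefore evaluates $f$ to any accuracy in polynomial time.

\emph{Step 4: minimization.}
Suppose that $W_0$ has margin $\eta$ at level $\eps_2$.
Then $W_0\in\mathcal W$ by Theorem~\ref{thm:radius}.
The quadratic form of $M(\Theta,W_0)$ at a vector $(\xi,y)$ depends on $\Theta$
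only through $\Theta W_0y$.
For $\Theta\in\Sigma'$, this vector equals $\Theta'W_0y$ for some
$\Theta'\in\Sigma_{\eps_1}$. This follows from~\eqref{eq:same}
and~\eqref{eq:inner} if $W_0y\neq0$, and is trivial otherwise.
Hence $f(W_0)\le-\eta$.

Apply Proposition~\ref{prop:tools}(b) to the composition of $f$ with the
orthogonal projection onto $\mathcal W$, which is a rational map.
This gives a rational $W\in\mathcal W$ such that $f(W)\le f(W')+\eta/4$ for all
$W'\in\mathcal W$ with $\norm{W'}_F\le1$.
Evaluate $f(W)$ with error at most $\eta/4$.
If the result is at most $-\eta/2$, then $f(W)<0$, and $(P,LP^{-1})$ is a
certificate for $\Sigma'\supseteq\Sigma_\eps$.
Otherwise $f(W')>-\eta$ for all such $W'$, and no $W_0$ as above exists.
\end{proof}

\subsection{Hardness of the Exact Problem}
The last result shows that some loss is unavoidable in polynomial time, unless
$\mathrm P=\mathrm{NP}$.

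\begin{theorem}\label{thm:hard}
Fix a rational $q\in[1,\infty)$ and consider the Schatten $q$-norm.
Given rational $F$, $Y$, and $\eps$, it is coNP-hard to decide whether the data
are informative at level $\eps$.
This holds even if $m=1$, $F$ is square and invertible, and
$\Sigma_\eps\ne\emptyset$.
\end{theorem}

The idea is that perturbed regressors weight each entry of the system error by a
difference of two squared singular values.
If these values approach $1$ geometrically from both sides, the weights make the
uncertainty nearly block diagonal.

\begin{proof}
Take a graph with $v$ vertices, edge set $\mathcal E\ne\emptyset$, and clique
number $\omega$, together with an integer $w\in[2,v]$.
We construct data that are informative if and only if $\omega<w$.

\emph{Step 1: a block diagonal problem.}
For each edge $\{i,j\}$ and each sign, form the $v\times(v-1)$ matrix with columns
$\mathbf e_i\pm\mathbf e_j$ and $\mathbf e_t$, $t\ne i,j$, where the $\mathbf e_t$
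are the standard basis vectors.
Call these matrices $U_1,\dots,U_\ell$, where $\ell=2|\mathcal E|$.
For a unit vector $x$,
\[
 \sum_{b=1}^\ell|U_b^\top x|^4
 =\sum_{\{i,j\}\in\mathcal E}\sum_\pm(1\pm2x_ix_j)^2
 =\ell+8\sum_{\{i,j\}\in\mathcal E}x_i^2x_j^2 .
\]
By the Motzkin--Straus theorem~\cite{ms}, the maximum of
$\sum_{\{i,j\}\in\mathcal E}y_iy_j$ over the standard simplex is $(1-1/\omega)/2$.
The maximum of the displayed sum is therefore
$h(\omega)^2$, where $h(t)\coloneqq(\ell+4-4/t)^{1/2}$.

Put $n\coloneqq\ell(v-1)\ge v$.
Let $\bar U\in\R^{n\times n}$ be $[U_1\ \cdots\ U_\ell]$ padded with zero rows, so
that $\norm{\bar U}_2^2\le2n$.
Two applications of the Cauchy--Schwarz inequality give
\begin{equation}\label{eq:block}
 \norm{\bar UX\bar U^\top}_2\le h(\omega)\norm{X}_F
 \qquad\text{for }X=\diag(X_1,\dots,X_\ell),\quad X_b\in\R^{(v-1)\times(v-1)}.
\end{equation}
Let $x$ be a maximizer above, and let $X^*$ have the blocks
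$U_b^\top xx^\top U_b/h(\omega)$.
Then $X^*$ is symmetric, $\norm{X^*}_F=1$, and $X^*$ attains equality
in~\eqref{eq:block}.

Since $h(w)^2-h(w-1)^2\ge4/v^2$, we can compute rational numbers
$\alpha\in(0,1)$ and $\gamma>0$, with $1/\gamma$ polynomially bounded in $v$, such
that
\[
 \alpha h(w-1)\le1-\gamma,\qquad\alpha h(w)\ge1+\gamma .
\]

\emph{Step 2: the data.}
Below, $C$ and the constants in $O(\cdot)$ depend only on $q$.
Choose a rational $\theta>0$ of polynomial bit size such that $n\theta/\gamma$ is
below a sufficiently small constant and $U\coloneqq\bar U+\theta I$ is invertible.
The latter condition excludes at most $n$ values. Put
\[
 \Omega\coloneqq\diag(\theta I_{v-1},\theta^2I_{v-1},\dots,\theta^\ell I_{v-1}),
 \qquad\mu\coloneqq\theta^{3\ell+1},
\]
and $D_1\coloneqq I-\Omega^4$, $D_2\coloneqq\diag(I+\Omega^4,2)$.
With $m=1$, define
\[
 F\coloneqq\diag\Bigl(U\Omega,\ \frac{\mu}{\alpha}U^{-\top}\Omega^{-1},\ 1\Bigr),
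 \qquad Y\coloneqq F\diag(D_1,D_2).
\]
The values $\sigma_1,\dots,\sigma_n$ are the diagonal entries of $D_1$.
In polynomial time, compute a rational $\eps>0$ with
$|\eps^q-\sum_{j=1}^n\sigma_j^q-2q\mu^2|\le\theta\mu^2$.

For a system $\Theta$, let
$e_q\coloneqq\sum_{j=1}^n(\kappa_j(\cL_\Theta)^q-\sigma_j^q)$, and define $e_2$
in the same way with exponent $2$.
All summands are nonnegative by~\eqref{eq:floor}.
If $e_q\le\theta$ or $e_2\le\theta$, all the numbers $\kappa_j(\cL_\Theta)$ and
$\sigma_j$ in these sums lie in $[1-\theta,1+\theta]$.
The mean value theorem, applied to each summand, then gives
$e_q=\frac q2(1+O(\theta))e_2$. Hence
\begin{equation}\label{eq:sandwich}
 \{\Theta\mid e_2\le4\mu^2(1-C\theta)\}\subseteq\Sigma_\eps
 \subseteq\{\Theta\mid e_2\le4\mu^2(1+C\theta)\}.
\end{equation}

\emph{Step 3: the admissible systems.}
Write $S_\Theta F=U\Omega[I_n\ Z]$ and $Z=[Z_1\ Z_2]$, with $Z_1$ square.
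Equivalently,
\[
 A=\frac\alpha\mu U\Omega Z_1\Omega U^\top,\qquad B=U\Omega Z_2 .
\]
Let $\Xi=[\Xi_1\ \Xi_2]\coloneqq(I+ZZ^\top)^{-1/2}Z$.
The map $Z\mapsto\Xi$ is a bijection onto $\{\Xi\mid\norm{\Xi}_2<1\}$, with inverse
$Z=(I-\Xi\Xi^\top)^{-1/2}\Xi$.
Since $(I+ZZ^\top)^{-1}=I-\Xi\Xi^\top$, we obtain
\[
 e_2=\tr\bigl((I+ZZ^\top)^{-1}(D_1^2+ZD_2^2Z^\top)\bigr)-\tr D_1^2
 =\sum_{i,j}d_{ij}\Xi_{ij}^2,\qquad d_{ij}\coloneqq(D_2)_{jj}^2-(D_1)_{ii}^2 .
\]
In particular $0\in\Sigma_\eps$. We have $d_{i,n+1}\ge3$, and for $j\le n$,
\[
 d_{ij}=(\Omega_{ii}^4+\Omega_{jj}^4)(2+\Omega_{jj}^4-\Omega_{ii}^4).
\]
This equals $4\Omega_{ii}^2\Omega_{jj}^2$ if $i$ and $j$ belong to the same block,
and is at least $\theta^{-2}\Omega_{ii}^2\Omega_{jj}^2$ otherwise.
Split $X\coloneqq\Omega\Xi_1\Omega/\mu$ into its block diagonal part
$X_{\rm d}$ and the rest $X_{\rm o}$. Then
\begin{equation}\label{eq:weights}
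 e_2\ge\mu^2\bigl(4\norm{X_{\rm d}}_F^2+\theta^{-2}\norm{X_{\rm o}}_F^2\bigr),
\end{equation}
with equality if $X_{\rm o}=0$ and $\Xi_2=0$.

Let $\Theta\in\Sigma_\eps$.
By~\eqref{eq:sandwich} and~\eqref{eq:weights},
$\norm{X_{\rm d}}_F\le1+O(\theta)$ and $\norm{X_{\rm o}}_F=O(\theta)$.
Also $e_2\le8\mu^2$ and $d_{ij}\ge2\theta^{4\ell}$ for all $i,j$, so
$\norm{\Xi}_2\le2\theta^{\ell+1}\le1/2$.
Since $t/\sqrt{1-t^2}-t\le t^3$ on $[0,1/2]$, it follows that
$\norm{Z-\Xi}_2\le\norm{\Xi}_2^3\le8\mu\theta^2$. Therefore
\begin{equation}\label{eq:A}
 \norm{A-\alpha\bar UX_{\rm d}\bar U^\top}_2=O(n\theta).
\end{equation}

\emph{Step 4: the two cases.}
If $\omega<w$, then~\eqref{eq:block} and~\eqref{eq:A} give
$\norm{A}_2\le1-\gamma+O(n\theta)<1$ on $\Sigma_\eps$.
Thus $(I_n,0)$ is a certificate.

If $\omega\ge w$, take $X=(1-C\theta)X^*$ and $\Xi_2=0$.
Then $\norm{\Xi}_2\le\mu\theta^{-2\ell}<1$, so this choice defines a system.
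It belongs to $\Sigma_\eps$ by~\eqref{eq:sandwich} and the equality case
of~\eqref{eq:weights}.
Here $Z_2=0$, and $Z_1=(I-\Xi_1^2)^{-1/2}\Xi_1$ is symmetric.
So $B=0$ and $A$ is symmetric, and~\eqref{eq:A} gives
$\norm{A}_2\ge1+\gamma-O(n\theta)>1$.
No controller stabilizes this system.
\end{proof}

\section{CONCLUSION AND FUTURE WORK}\label{sec:conclusion}
We have extended the informativity theorem of~\cite{KS} from the spectral norm to
all unitarily invariant norms.
The critical noise level has an exact variational formula, and one LMI is tight up
to a factor of at most $2$.
For a prescribed margin and a norm computable in polynomial time, any fixed factor
above $1$ is attained in polynomial time.
The exact problem is coNP-hard for weighted Schatten norms with a finite rational
exponent.

Three questions remain.
Theorem~\ref{thm:radius} does not decide informativity at the single level
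$\eps=\rho^*$.
The degree of the running time in Theorem~\ref{thm:ptas} grows with $1/\delta$,
and we do not know whether a time polynomial in $1/\delta$ is possible.
Finally, our reduction uses a weight, so it leaves open the complexity of the case
$F=I_d$.

\section*{Appendix}
The proof of Theorem~\ref{thm:ptas} uses two further lemmas and two published
algorithms.

\begin{lemma}\label{lem:secular}
Let $g$ be a transition, $\tau\ge0$, $G=G(\tau)$, and $1\le j\le n$.
The inequality $s_j(g)\le\tau$ is true if $n_+(G)<r+j-1$, and false if
$n_+(G)>r+j-1$.
If $n_+(G)=r+j-1$, it holds if and only if
\begin{equation}\label{eq:secular}
 g\in\im G\quad\text{and}\quad g^\top G^\dagger g\ge0 .
\end{equation}
\end{lemma}
\begin{proof}
By~\eqref{eq:count}, it suffices to show that $n_+(G|g^\perp)$ equals $n_+(G)-1$
if~\eqref{eq:secular} holds, and equals $n_+(G)$ otherwise.
If $g\notin\im G$, then $g^\perp+\ker G=\R^d$, and the index does not drop.

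Let $g=Gh$. Then $g^\top G^\dagger g=h^\top Gh$, and $g^\perp$ is the
$G$-orthogonal complement of $h$.
If $h^\top Gh\ne0$, then $\R^d=\R h\oplus g^\perp$, and the index drops by one
exactly when $h^\top Gh>0$.
If $h^\top Gh=0$, choose $h'$ with $g^\top h'=1$.
The form has one positive and one negative eigenvalue on the span of $h$ and $h'$.
The $G$-orthogonal complement $\mathcal C$ of this plane therefore satisfies
$n_+(G|\mathcal C)=n_+(G)-1$.
Finally, $g^\perp=\R h\oplus\mathcal C$ has the same index as $\mathcal C$.
\end{proof}

\begin{lemma}\label{lem:bound}
Let $0\le\eps_1<\eps_2$. Let $c\ge1$ be an upper bound on $\norm{[F\ Y]}_2$,
$\norm{[F_-\ Y_-]^\dagger}_2$, $\eps_2$, and $1/(\eps_2-\eps_1)$, and put
$R\coloneqq16c^5$.
If the data are informative at level $\eps_2$, then $|\Theta z|\le R|z|$ for all
$\Theta\in\Sigma_{\eps_1}$ and $z\in\cZ$.
\end{lemma}
\begin{proof}
Suppose otherwise. After scaling, there are $\Theta\in\Sigma_{\eps_1}$ and
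$z\in\cZ$ with $|\Theta z|=1$ and $|z|<1/R$. Put $g\coloneqq(\Theta z,-z)$.
Let $(P,K)$ be a certificate at level $\eps_2$.
Theorem~\ref{thm:radius} gives $\rho(P,K)\ge\eps_2$ and
$\im[I_n;K]\subseteq\cZ$.

Choose $x\ne0$ so small that $z'\coloneqq(x,Kx)$ satisfies $|z-z'|<1/R$, and
$x^\top P^{-1}x\le\lambda_{\min}(P^{-1})/4$.
The vector $(\varphi_0,h)\coloneqq[F_-\ Y_-]^\dagger(z-z')$ has norm at most $c/R$.
Thus
\[
 g'\coloneqq g+F\varphi_0+Yh=(x'_+,-z'),\qquad|x'_+|\ge1-c^2/R\ge1/2,
\]
and $g'$ is one of the vectors in~\eqref{eq:rho}.

Take $\Gamma$ with $\norm{\Gamma}\le\eps_1$ and $S_\Theta\hat Y=0$, where
$\hat Y\coloneqq Y-F\Gamma$. Define
\[
 \tilde g\coloneqq g+\hat Yh,\qquad\varphi\coloneqq\varphi_0+\Gamma h,\qquad
 J\coloneqq\frac{F\varphi\tilde g^\top}{|\tilde g|^2},\qquad
 \Gamma'\coloneqq\Gamma-\frac{\varphi\tilde g^\top\hat Y}{|\tilde g|^2}.
\]
We have $\norm{\hat Y}_2\le2c^2$, $|\tilde g|\ge1/2$, and $|\varphi|\le2c^2/R$.
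Hence $\norm{J}_2\le4c^3/R<1$.
Since $\Gamma'-\Gamma$ has rank at most one,
$\norm{\Gamma'}\le\eps_1+8c^4/R<\eps_2$.
By construction,
\[
 S_\Theta\tilde g=0,\qquad(I+J)\tilde g=g',\qquad(I+J)\hat Y=Y-F\Gamma' .
\]
So $\cL\coloneqq(I+J)^{-\top}\cL_\Theta$ is orthogonal to $g'$ and to the columns
of $Y-F\Gamma'$. It is regular because $J^\top$ vanishes on $\cN$.
Theorem~\ref{thm:trans}(b) and Lemma~\ref{lem:noise} now give
$\rho(P,K)\le\psi(s(g'))\le\psi(\kappa(\cL))\le\norm{\Gamma'}<\eps_2$,
a contradiction.
\end{proof}

\begin{proposition}\label{prop:tools}
\leavevmode
\begin{enumerate}
\item[(a)] \cite[Theorem~1.2, Corollary~1.6]{gp}
Consider a system of linear equations and a fixed number of quadratic equations
and nonstrict quadratic inequalities, with rational coefficients.
Its solvability over $\R$ can be decided in polynomial time.
\item[(b)] \cite[Theorem~4.3.13]{gls}
Let a convex function $f:\R^a\to\R$ be given by an oracle that evaluates it to any
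requested accuracy, and let $\eta>0$ be rational.
A rational $x$ with $f(x)\le\min_{|x'|\le1}f(x')+\eta$ can be computed in
oracle-polynomial time.
\end{enumerate}
\end{proposition}

Part (a) is stated in~\cite{gp} for the zero set of a polynomial in a fixed number
of quadratic functions.
To reach that form, add squared slack variables to the inequalities, merge the
linear equations into one sum of squares, and sum the squares of the resulting
equations.
Part (b) is weak convex minimization over the ball of radius two.

\end{document}
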